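# Which orientations survive path cancellation? Complete seeded propagation without faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based discovery orients edges from two kinds of evidence, colliders and non-colliders. Lyu et al. recently argued that colliders are the less reliable kind, and proposed propagating external seed orientations through non-colliders first. We ask what each kind of evidence is worth when causal paths may cancel. We study linear Gaussian models with arbitrary coefficients and generic noise variances, in the case where the observed independences are exactly those of a DAG, so that no independence test reveals a cancellation. We characterize graphically all causal orders that can explain such data. A non-collider keeps its full meaning, whereas a collider by itself guarantees only one of its two arrows. For seeds compatible with the apparent equivalence class, a polynomial-time closure returns exactly the ancestral relations that remain identified, and no asymptotically valid estimator generically returns more. We also find all possible total effects. Finally, there is a unique minimal seed set that identifies the whole graph, and non-collider propagation with acyclicity recovers the graph from it. For full recovery, collider evidence therefore never saves a seed.

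## 1 Introduction

The PC algorithm [1] labels unshielded triples as colliders or non-colliders, orients the colliders, and propagates. Under faithfulness, Meek's rules extract every orientation implied by these labels and by background knowledge [2].

Lyu, Turcan, Zhang and Wilder [3] question this order of trust. Their Seeded Propagation Rules (SPR) start from external seeds and consult non-colliders before colliders. They prove soundness under faithfulness, where both labels are exact. They derive the asymmetry between the labels in a stylized model of independent test errors.

There is also an asymmetry that persists with unlimited data. Consider

$$X_a=\varepsilon_a,\qquad X_z=X_a+\varepsilon_z,\qquad X_b=X_z-X_a+\varepsilon_b. \tag{1}$$

The two paths from $a$ to $b$ cancel, so $X_a\perp X_b$ for all noise variances. An oracle PC reports $a\to z\leftarrow b$ and meets no contradiction, although $z$ causes $b$. Compensating paths of this kind are expected in regulated systems [4].

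We therefore allow the coefficients to be tuned in any way, and assume only that the noise variances are not tuned to match them. Which arrows of the CPDAG can still be trusted, and which seeds are needed for the rest? We answer both questions exactly.

1. We characterize the causal orders that explain a given equivalence class when cancellation is allowed (Theorem 5.1).
2. We give a sound and complete seeded propagation procedure for ancestral relations and total effects (Theorem 5.3). Its ancestral claims are generically optimal among all valid estimators (Theorem 5.4).
3. We find the unique minimal seed set for full recovery, and show that two rules of SPR, neither of which uses colliders, suffice once it is given (Theorem 5.5).

## 2 Related Work

**Identification under faithfulness.** Verma and Pearl [5] characterize Markov equivalence, and Meek [2] gives complete rules with background knowledge. Chickering's covered edges [6] are the edges whose directions must be supplied to single out a DAG. IDA [7] lists the possible total effects. Claassen and Heskes [8] read separating sets as disjunctions of ancestral claims. Our results are counterparts of [2, 5, 6, 7] with unrestricted coefficients.

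**Weakening faithfulness.** Existing relaxations include adjacency-faithfulness [9], triangle-faithfulness with minimality [10, 11], and the sparsest Markov representation [12]. When the observed independences are those of a DAG, each places the true graph in that DAG's equivalence class. Each thus excludes (1), which is an undetectable violation in the sense of Zhang and Spirtes [10]. Lin and Zhang [13] study where convergence must be sacrificed when no faithfulness is assumed. We admit undetectable violations and determine which conclusions hold in spite of them. Our assumption is Pearl's stability [14] restricted to the noise variances. It is weaker than faithfulness, but it does not subsume the relaxations above, which permit some variance-dependent independences.

**Path cancellation.** Uhler et al. [15] fix the variances and measure the volume of nearly cancelling coefficients. Vollmer et al. [16] relate cancellations of directed paths to zeros of the mixing matrix or Jacobian. Mazaheri, Zhang and Uhler [4] recover graphs despite cancellation using hard interventions. We use one observational distribution and seeds.

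## 3 Preliminaries

**Notation.** Let $|V|=p$. In a DAG, $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$ is the family of $v$, and the ancestor set $\mathrm{An}(S)$ includes $S$. A v-structure is an unshielded collider. For a centred Gaussian vector $X$ with positive definite covariance $\Sigma$, let $\mathcal I(\Sigma)$ be the set of true statements $x\perp y\mid S$. We write $\langle\cdot,\cdot\rangle$ for covariance and $r_{u|P}$ for the residual of $X_u$ regressed on $X_P$.

The covariances Markov to a DAG $G$ form a set $\mathcal M(G)$. It is parametrized by the edge coefficients $\beta$ and the variances of the independent errors $e_b=X_b-\sum_{a\in\mathrm{pa}(b)}\beta_{ab}X_a$. We use two standard facts.

- Almost every parameter is faithful to $G$ [1].
- A set $S$ d-separates $x$ from $y$ iff it separates them in the moral graph of $\mathrm{An}(S\cup\{x,y\})$ [17]. The moral graph of an ancestral set $A$ joins any two vertices in a common family $\mathrm{fa}(b)$, $b\in A$.

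**Stable models.** A model $(B,\omega)$ sets $X_v=\sum_aB_{av}X_a+\varepsilon_v$ with independent $\varepsilon_v\sim N(0,\omega_v)$ and $\omega_v>0$. Its nonzero coefficients must form a DAG. The model is *stable* if each of its conditional independences continues to hold for every other choice of $\omega$.

Faithful models are stable, and so is (1). For fixed $B$, each independence is a polynomial equation in $\omega$. Hence **for every $B$, almost every $\omega$ gives a stable model.**

For an order $\pi$ of $V$, let $P_u$ be the set of predecessors of $u$. Regressing each $X_u$ on $X_{P_u}$ gives the unique model $(B^\pi,\omega^\pi)$ with covariance $\Sigma$ and causal order $\pi$. Its noises are the residuals $r_{u|P_u}$. We call $\pi$ *stable* if this model is stable.

**Setting.** Let $\mathcal K$ be a set of directed seed edges. We assume throughout that there is no visible conflict.

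**Assumption 3.1.** $\mathcal I(\Sigma)$ is the set of d-separations of some DAG $G$ that contains $\mathcal K$.

The seed condition is the compatibility condition of [3]. However, $G$ need not be the causal graph or be equivalent to it. Graph notation refers to $G$ unless stated otherwise, and $\prec$ is a fixed topological order of $G$.

An *explanation* is a stable model with covariance $\Sigma$ whose DAG contains $\mathcal K$. Every model with covariance $\Sigma$ has all adjacencies of $G$, since a missing one would produce an independence that $G$ lacks. So the explanations are the models $(B^\pi,\omega^\pi)$ for stable orders $\pi$ that respect $\mathcal K$. In particular, $u$ is an ancestor of $v\ne u$ in every explanation iff $u$ precedes $v$ in every such order.

**Regular pairs.** A list of sets is *consecutive* if, for each vertex, the sets containing it occupy an interval of positions. This is the condition familiar from path decompositions, and it passes to sublists.

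For $u\notin P$, put $A=\mathrm{An}(P\cup\{u\})$. Let $C(u,P)$ be the component of $u$ in the moral graph of $A$ after deleting $P$, and let

$$Q(u,P)=\{b\in A:\mathrm{fa}(b)\cap C(u,P)\neq\emptyset\}=\{b_1\prec\dots\prec b_k\}.$$

Note that $C(u,P)\subseteq Q(u,P)$ and $\mathrm{fa}(b_i)\setminus P\subseteq C(u,P)$. The pair $(u,P)$ is *regular* if the list

$$\mathrm{fa}(b_1),\ \dots,\ \mathrm{fa}(b_k),\ P\cup\{u\} \tag{2}$$

is consecutive.

**Intuition.** The residual $r_{u|P}$ is a combination of the errors $e_b$ with $b\in Q(u,P)$. If it is a true noise, changing its variance correlates these errors. Regularity says that the new correlations can be absorbed into the existing edges of $G$.

## 4 Method

The procedure takes the CPDAG and the seeds, and returns the ancestral relations it can certify.

**Step 1: Choose a reference graph.** Extend the seeded CPDAG to a DAG $G$, for example by the method of Dor and Tarsi [18], and fix $\prec$.

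**Step 2: Propagate through non-colliders.** Close $\mathcal K$ under the *non-collider rule*: if $a\to b$ has been obtained and $a-b-c$ is an unshielded non-collider, add $b\to c$. The result $\bar{\mathcal K}$ is a set of edges of $G$.

**Step 3: Test each pair.** Let $u\ne v$. If $u\notin\mathrm{An}(v)$, the pair $(u,v)$ is not certified. Otherwise put $A=\mathrm{An}(v)$ and start from $C=\{u\}$. Maintain $Q=\{b\in A:\mathrm{fa}(b)\cap C\ne\emptyset\}$, and apply two rules until $C$ stops growing.

- **(R1)** If $b\prec b'$ are in $Q$, add $\mathrm{fa}(b)\setminus\mathrm{fa}(b')$ to $C$.
- **(R2)** If $a\in C$, $b\in A$ and $a\to b\in\bar{\mathcal K}$, add $b$ to $C$.

*Certify* $(u,v)$ if $v\in C$ or the induced graph $G[Q]$ contains a v-structure.

The set $C$ collects vertices that cannot precede $u$ if $v$ does. A collider serves only to refute that hypothesis, and is never oriented directly.

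**Step 4 (optional): List total effects of $u$.** Enumerate the sets $P\subseteq\mathrm{fa}(c)\setminus\{u\}$, where $c$ is $u$ or a child of $u$. Keep $P$ if $(u,P)$ is regular and no edge of $\bar{\mathcal K}$ goes from $C(u,P)$ to $P\cup\{u\}$. For each kept set, report the vector $\mathrm{Cov}(X,r_{u|P})/\mathrm{Var}(r_{u|P})$.

Step 3 takes $O(p^3)$ time per pair, because each pair of vertices in $Q$ is processed once. With maximum in-degree $d$, Step 4 examines at most $p\,2^d$ sets.

## 5 Theoretical Analysis

We first describe all explanations, then prove that the procedure is exact, and finally determine the seeds needed for full recovery.

### 5.1 The causal orders that explain the data

**Theorem 5.1.** An order $\pi$ is stable if and only if $(u,P_u)$ is regular for every $u$.

**Corollary 5.2.** Let $\pi$ be stable and let $a-z-b$ be an unshielded triple of $G$.

1. If the triple is a non-collider, $z$ is not the last of the three in $\pi$.
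2. If it is a collider, $z$ is not the first of the three in $\pi$.

Moreover, the DAG of $B^\pi$ is the skeleton of $G$ oriented by $\pi$, together with an edge $a\to b$ for each v-structure $a\to z\leftarrow b$ that $\pi$ orders as $a,z,b$.

The proofs are in Appendix B. Thus every hidden edge shields a false collider, as in (1), and no non-collider is false. Conditions 1 and 2 alone do not imply stability (Section 6).

### 5.2 Soundness and completeness

**Theorem 5.3.**

(a) Step 3 certifies $(u,v)$ if and only if $u$ is an ancestor of $v$ in every explanation. In particular, it finds exactly the skeleton edges whose direction is identified.

(b) Step 4 reports exactly the vectors of total effects of $u$ that occur in explanations.

The output therefore does not depend on the choices in Step 1. One might hope to learn more from the numerical values in $\Sigma$. Fix $\mathcal K$, and consider any estimator that outputs ancestral claims from $n$ independent samples. Call it *valid* if, for every $B$ whose DAG contains $\mathcal K$ and almost every $\omega$, its probability of making a false claim tends to zero.

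**Theorem 5.4.** Suppose $(u,v)$ is not certified for $(G,\mathcal K)$. For every valid estimator and almost every parameter of $\mathcal M(G)$, the probability of claiming that $u$ is an ancestor of $v$ tends to zero.

The proofs are in Appendix C.

*Remark.* The bound is attained. Test all independences consistently, run Steps 1–3 if the results satisfy Assumption 3.1, and abstain otherwise. By Theorem 5.3 this estimator is valid. Under Assumption 3.1 it reports every certified pair with probability tending to one.

### 5.3 Colliders never save a seed

Define

$$F(G)=\{u\to v\in G:\ \mathrm{pa}(u)\subseteq\mathrm{pa}(v),\text{ and there is no other directed path from }u\text{ to }v\}.$$

**Theorem 5.5.** The following are equivalent.

1. There is exactly one explanation.
2. $\mathcal K\supseteq F(G)$.
3. Every skeleton edge is oriented by closing $\mathcal K$ under the non-collider rule and the *directed-path rule*, which orients $u-v$ as $u\to v$ once a directed path from $u$ to $v$ has been obtained.

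Under faithfulness the required seeds are the covered edges, those with $\mathrm{fa}(u)=\mathrm{pa}(v)$ [6]. The price of allowing cancellation is thus exactly the uncovered edges of $F(G)$.

Efficient propagation does not extend to arbitrary statements about the causal order, unless P = NP.

**Proposition 5.6.** Given $G$ and arbitrary precedence constraints on pairs of vertices, deciding whether some stable order satisfies them is NP-complete.

The proofs are in Appendix D.

## 6 Worked examples

Each graph below consists of $a\to z\leftarrow b$ and the listed edges. The entries come from applying Step 3 by hand, with no seeds.

| Further edges | Directed in the CPDAG | Certified edges | $F(G)$ |
|---|---|---|---|
| none | all | none | $a\to z,\ b\to z$ |
| $z\to y$ | all | $z\to y$ | $a\to z,\ b\to z$ |
| $z\to y,\ b\to y$ | all | $b\to y$ | $a\to z,\ b\to z$ |
| $a\leftarrow w\to b$ | $a\to z,\ b\to z$ | $a\to z,\ b\to z$ | $w\to a,\ w\to b$ |
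| $a\leftarrow w\to b,\ w\to z$ | all edges into $z$ | $w\to z$ | all but $w\to z$ |

In the second row, the propagated arrow survives although neither collider arrow does. In the third row it does not survive, because the order $b,y,z,a$ is stable. The fourth row shows that the surrounding graph can certify a whole collider. In the fifth row, the order $a,z,w,b$ satisfies both triple conditions of Corollary 5.2, yet it reverses a certified edge.

For the Asia graph used in [3], the CPDAG directs five edges. Three are certified: either → xray, either → dysp and bronc → dysp. The edges tub → either and lung → either are not. Full recovery requires exactly the seeds asia → tub, smoke → lung and smoke → bronc.

## A Limitations

The results concern acyclic linear Gaussian models with no hidden variables and with correct seeds. They are identification results and give no finite-sample rates. The procedure does not cover independence patterns that no DAG represents. Theorem 5.1 still describes the explanations when edge seeds contradict the CPDAG, but we leave open whether propagation is then polynomial. Proposition 5.6 does not settle this, because it constrains non-adjacent pairs.

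## B Proofs for 5.1

The first lemma lets us replace $\Sigma$ by a generic point of $\mathcal M(G)$. Its use of the Cauchy–Binet formula follows the approach of [19].

**Lemma B.1.** For any positive definite $\Sigma$, whether $\pi$ is stable depends only on $\mathcal I(\Sigma)$.

*Proof.* Label the vertices $1,\dots,p$ along $\pi$ and fix $B^\pi$. Each $X_t$ is $\varepsilon_t$ plus a fixed combination of earlier noises. Fix a statement $x\perp y\mid S$ and put $T=S\cup\{x,y\}$. For $t\in T$, subtract from $X_t$ a combination of $\{X_s:s\in S,\ s<t\}$ to obtain

$$g_t=\varepsilon_t+\sum_{j<t,\ j\notin S}c_{tj}\varepsilon_j .$$

For every $t$, the sets $\{g_s:s\in S,\ s<t\}$ and $\{X_s:s\in S,\ s<t\}$ have the same span, as do $g_S$ and $X_S$.

Define two graphs on $V$. Their possible edges are the pairs $\{j,t\}$ with $t\in T$, $j<t$ and $j\notin S$. Such a pair is an edge of $\Gamma'$ if $c_{tj}\ne0$. It is an edge of $\Gamma$ if, under $\Sigma$,

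$$j\not\perp t\mid\{i:i<j\}\cup\{s\in S:s<t\}.$$

Since $\Gamma$ is determined by $\mathcal I(\Sigma)$ and $\pi$, two claims suffice.

*Claim 1: $x\perp y\mid S$ holds for all variances iff $x$ and $y$ lie in different components of $\Gamma'$.*

Each $g_t$ is supported in the component of $t$. For any variances, the residuals of $g_x$ and $g_y$ given $g_S$ are therefore supported in the components of $x$ and $y$. They are orthogonal if these components differ.

Otherwise take a shortest sequence $x=t_0,\dots,t_m=y$ in $T$ such that the supports of $g_{t_{i-1}}$ and $g_{t_i}$ share an index $j_i$. By minimality, $j_i$ lies in no other support of the sequence. Also $j_i\notin S$, since $\varepsilon_s$ occurs only in $g_s$ when $s\in S$.

Let $M$ be the coefficient matrix of $(g_t)_{t\in T}$. By Cauchy–Binet, the independence holds at $\omega$ iff

$$\sum_{|I|=|S|+1}\det M_{S\cup\{x\},I}\ \det M_{S\cup\{y\},I}\prod_{i\in I}\omega_i=0 .$$

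Take $I=\{j_1,\dots,j_m\}\cup(S\setminus\{t_1,\dots,t_{m-1}\})$. The columns in $I\cap S$ are unit vectors. After expanding along them, both minors are bidiagonal with nonzero diagonal. The polynomial is thus nonzero.

*Claim 2: $\Gamma$ and $\Gamma'$ have the same components.*

Suppose inductively that their restrictions to $\{1,\dots,t-1\}$ have the same components. Only $t\in T$ needs attention. Fix a component $Z$, and let $g_t^Z$ be the part of $g_t$ supported in $Z$.

For $j\in Z\setminus S$, the conditioning variables in the test for $\{j,t\}$ span the same space as $\{\varepsilon_i:i<j\}\cup\{g_s:s\in S,\ s<t\}$. Each of these generators is supported in one component. So the residual $\rho_j$ of $X_j$, which is also the residual of $\varepsilon_j$, is supported in $Z$. The tested partial covariance is $\langle\rho_j,g_t^Z\rangle$.

If $g_t^Z=0$, this vanishes for every $j$. Otherwise, for the largest $j$ in the support of $g_t^Z$, it equals $c_{tj}\|\rho_j\|^2\neq0$. Hence $t$ has a neighbour in $Z$ in one graph iff it has one in the other. ∎

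For $\Sigma\in\mathcal M(G)$, call $f=\sum_bf_be_b$ *free* if

$$f_b\ne0\ \Longrightarrow\ \sum_{a\prec b}f_ae_a\in\mathrm{span}\,X_{\mathrm{pa}(b)} .$$

**Lemma B.2.** Let $f$ be a noise of any model with covariance $\Sigma\in\mathcal M(G)$. Multiply its variance by $1+t$, where $t>-1$ and $t\ne0$. The new covariance lies in $\mathcal M(G)$ iff $f$ is free.

*Proof.* The new covariance is $\Sigma+t\,\mathrm{Cov}(X,f)\mathrm{Cov}(f,X)/\|f\|^2$. By the Sherman–Morrison formula, the partial covariance of $x,y$ given $S$ changes by

$$\frac{t\,\langle r_{x|S},f\rangle\langle r_{y|S},f\rangle}{\|f\|^2+t\|\Pi_Sf\|^2},$$

where $\Pi_S$ projects onto $\mathrm{span}\,X_S$.

Membership in $\mathcal M(G)$ means that $a\perp b\mid\mathrm{pa}(b)$ for all $a\prec b$ with $a\notin\mathrm{pa}(b)$. Since $r_{b|\mathrm{pa}(b)}=e_b$, membership is preserved iff, whenever $f_b\neq0$, the variable $f$ is orthogonal to all the corresponding $r_{a|\mathrm{pa}(b)}$. These residuals span the orthogonal complement of $\mathrm{span}\,X_{\mathrm{pa}(b)}$ in $\mathrm{span}\{e_a:a\prec b\}$. ∎

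**Lemma B.3.** If $(u,P)$ is regular, then $r_{u|P}$ is free at every point of $\mathcal M(G)$. Otherwise it fails to be free at almost every point.

*Proof.* Write $f=r_{u|P}$, and let $A$, $C$ and $Q=\{b_1\prec\dots\prec b_k\}$ be the sets attached to $(u,P)$. Each coefficient $f_b=\mathrm{Cov}(e_b,X_u\mid X_P)/\mathrm{Var}(e_b)$ is a rational function defined on the whole parameter space. We first show that

$$f_b\not\equiv0\iff b\in Q. \tag{3}$$

If $b\notin A$, then $e_b$ is independent of $X_A$. If $b\in A\setminus Q$, then $e_b$ is a function of $X_{A\setminus C}$, which is independent of $X_u$ given $X_P$. In both cases $f_b=0$.

If $b\in Q$, add a new source $b^*$ whose only child is $b$. By moralization, $b^*$ is d-connected to $u$ given $P$. Take a Gaussian faithful to the enlarged graph. Its marginal on $V$ lies in $\mathcal M(G)$, with $X_{b^*}$ absorbed into $e_b$. Then $0\ne\langle X_{b^*},f\rangle=f_b\langle X_{b^*},e_b\rangle$, which proves (3).

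Now let $c_i(a)$ be the coefficient of $X_a$ in

$$h_i=\sum_{l\le i}f_{b_l}e_{b_l}=f-\sum_{l>i}f_{b_l}e_{b_l}. \tag{4}$$

Suppose (2) is consecutive, $i<k$ and $c_i(a)\neq0$. By the two expressions in (4), $a$ occurs both among the first $i$ sets of (2) and among the later ones. So $a\in\mathrm{fa}(b_{i+1})$. Since $a\preceq b_i$, it is a parent of $b_{i+1}$. Thus $f$ is free.

Suppose (2) is not consecutive. Then there are $i<k$ and $a\in\mathrm{fa}(b_i)\setminus\mathrm{fa}(b_{i+1})$ such that $a$ occurs again later in (2). By (3), it suffices to show $c_i(a)\not\equiv0$. We do so by setting some edge coefficients to zero and applying (3) to the resulting subgraph.

*Case $a\in P$.* Deleting edges out of $a$ changes none of $A$, $C$, $Q$. If $a\in Q$, delete all of them, which gives $c_i(a)=f_a\not\equiv0$. If $a\notin Q$, keep only $a\to b_i$, which gives $c_i(a)=-\beta_{ab_i}f_{b_i}\not\equiv0$.

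*Case $a=u$.* Here $c_i(u)=1+\sum_{l>i}\beta_{ub_l}f_{b_l}$, which equals $1$ at $\beta=0$.

*Case $a\in C\setminus\{u\}$.* Here $c_i(a)=\sum_{l>i}\beta_{ab_l}f_{b_l}$, and $a$ has a child $b_j$ with $j>i$. Take a shortest sequence of families of vertices of $Q$ in which the first contains $u$, the last contains $a$, and successive families share a vertex outside $P$. Only the last family contains $a$. If its index exceeds $i$, choose $j$ to be that index.

Delete the edges $a\to b_l$ with $l>i$ and $l\ne j$. The set $A$ is unchanged because $a\to b_j$ remains, and the chosen families are unchanged. So $a$ stays in $C$ and $b_j$ stays in $Q$. Hence $c_i(a)=\beta_{ab_j}f_{b_j}\not\equiv0$. ∎

**Proof of Theorem 5.1.** Suppose every $(u,P_u)$ is regular. Change the variances of $(B^\pi,\omega^\pi)$ one at a time. At each stage the noise of $u$ is $r_{u|P_u}$ for the current covariance. By Lemmas B.2 and B.3 the covariance stays in $\mathcal M(G)$, so every statement in $\mathcal I(\Sigma)$ persists.

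Suppose some $(u,P_u)$ is not regular. By Lemma B.3, there is a $\Sigma'$ faithful to $G$ at which $r_{u|P_u}$ is not free. By Lemma B.2, $\pi$ is not stable for $\Sigma'$. By Lemma B.1, it is not stable for $\Sigma$. ∎

**Lemma B.4.** Let $(u,P)$ be regular and $Q=Q(u,P)$. Then:

(i) a vertex of $P\cup\{u\}$ that lies in $\mathrm{fa}(b_i)$ lies in $\mathrm{fa}(b_j)$ for all $j\ge i$;

(ii) $G[Q]$ has no v-structure;

(iii) $b_1\to\dots\to b_k$ is a directed path, $b_k\in P\cup\{u\}$, and $u\in\mathrm{fa}(b_k)$.

*Proof.* Part (i) is immediate from (2). For (ii), if $b_i\to b_j\leftarrow b_l$ with $i<l<j$, then $b_i\in\mathrm{fa}(b_l)$. For (iii), a vertex of $Q$ outside $P\cup\{u\}$ lies in $C(u,P)$ and has a child in $A$, hence in $Q$. So each $b_i$ occurs in a later set of (2), and therefore in the next one. Finally, $u\in Q$ and (i) give $u\in\mathrm{fa}(b_k)$. ∎

**Proof of Corollary 5.2.** Apply Lemma B.4 to $(z,P_z)$. Suppose the triple is a non-collider with $a\prec b$, so that $z\to b$. If $a,b\in P_z$, then $b\in Q$. Either $a\in\mathrm{fa}(z)$, or $a$ is a child of $z$ and lies in $Q$. In both cases (i) gives $a\in\mathrm{fa}(b)$, a contradiction. If the triple is a collider and $a,b\notin P_z$, then $a,z,b\in Q$, contradicting (ii).

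For the last statement, $w\in P_u$ is a parent of $u$ in $B^\pi$ iff $w\not\perp u\mid P_u\setminus\{w\}$. By moralization, this holds iff $w$ lies in the family of a vertex of $Q(u,P_u)$. By (i),

$$\text{the parents of }u\text{ in }B^\pi\text{ are }P_u\cap\mathrm{fa}(b_k). \tag{5}$$

If such a parent $w$ is not adjacent to $u$ in $G$, then (iii) gives a v-structure $w\to b_k\leftarrow u$ with $b_k\in P_u$. By part 2, $\pi$ orders it as $w,b_k,u$. Conversely, a v-structure $w\to z\leftarrow u$ with $w,z\in P_u$ has $z\in Q(u,P_u)$, so $w$ is a parent of $u$. ∎

## C Proofs for 5.2

By Corollary 5.2, a stable order that respects $\mathcal K$ also respects $\bar{\mathcal K}$. The next lemma constructs such orders.

**Lemma C.1.** Let $A$ be ancestral and $\emptyset\ne C\subseteq A$. Let $b_1\prec\dots\prec b_k$ be the vertices of $A$ whose families meet $C$. Assume:

(i) the list $\mathrm{fa}(b_1),\dots,\mathrm{fa}(b_k),A\setminus C$ is consecutive;

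(ii) if $a\to b\in\bar{\mathcal K}$ with $a\in C$ and $b\in A$, then $b\in C$ and $b$ has a child in $A$.

For $a\in C$, put $\ell(a)=\max\{i:a\in\mathrm{fa}(b_i)\}$. Let $\pi$ list $A\setminus C$ by $\prec$, then $C$ by non-increasing $\ell$, then $V\setminus A$ by $\prec$. Then $\pi$ is stable. It respects every edge of $\bar{\mathcal K}$, except possibly edges between vertices of $C$ with equal $\ell$.

*Proof.* We check that each $(w,P_w)$ is regular.

If $w\notin\{b_1,\dots,b_k\}$, then $P_w$ contains all parents of $w$ and no descendant of $w$. So $Q(w,P_w)=\{w\}$, and a list of two sets is always consecutive.

If $w=b_j\notin C$, then every vertex of $\mathrm{An}(P_w\cup\{w\})$ is in $A$ and is $\preceq w$. Those outside $P_w$ lie in $C\cup\{w\}$. Hence $Q(w,P_w)\subseteq\{b_1,\dots,b_j\}$.

If $w\in C$, put $j=\ell(w)$. The vertices of $A\setminus P_w$ lie in $C$ and have $\ell\le j$. Again $Q(w,P_w)\subseteq\{b_1,\dots,b_j\}$.

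In the last two cases, each vertex of $P_w\cup\{w\}$ is in $A\setminus C$ or has $\ell\ge j$. By (i), if it occurs in one of the first $j$ families, it occurs in $\mathrm{fa}(b_j)$. So $\mathrm{fa}(b_1),\dots,\mathrm{fa}(b_j),P_w\cup\{w\}$ is consecutive, and so is its sublist (2). Theorem 5.1 shows that $\pi$ is stable.

Now let $a\to b\in\bar{\mathcal K}$. If its ends are not both in $C$, then $\pi$ respects it, by (ii) and because $A$ is ancestral. Suppose both ends are in $C$ and $\ell(a)<\ell(b)$. By (ii), $b$ has a child in $A$, so $c=b_{\ell(b)}$ is a child of $b$. Since $a\notin\mathrm{fa}(c)$, the triple $a\to b\to c$ is unshielded, and $b\to c\in\bar{\mathcal K}$. By (ii), $c\in C$ and $c$ has a child in $A$, so $\ell(b)<\ell(c)$. Repeating the argument makes $\ell$ increase forever, which is impossible. Hence $\ell(a)\ge\ell(b)$. ∎

**Proof of Theorem 5.3(a).** If $u\notin\mathrm{An}(v)$, the model on $G$ is an explanation in which $u$ is not an ancestor of $v$. So assume $u\in A=\mathrm{An}(v)$, and let $C,Q$ be the final sets of Step 3.

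*Soundness.* Suppose a stable order respecting $\mathcal K$ has $v\in P_u$. Then $A\subseteq\mathrm{An}(P_u\cup\{u\})$. Put $C^*=C(u,P_u)\cap A$. Every vertex of $A$ whose family meets $C^*$ lies in $Q(u,P_u)$.

The set $C^*$ is closed under (R1). Indeed, by Lemma B.4(i), a vertex of $\mathrm{fa}(b)\setminus\mathrm{fa}(b')$ is outside $P_u$, and so lies in $C^*$. It is also closed under (R2): if $a\in C^*$ and $a\to b\in\bar{\mathcal K}$ with $b\in A$, then $b$ follows $a$, so $b\notin P_u$ and $b\in C^*$.

Thus $C\subseteq C^*$ and $Q\subseteq Q(u,P_u)$. It follows that $v\notin C$, and $G[Q]$ has no v-structure by Lemma B.4(ii). The pair is not certified.

*Completeness.* Suppose $v\notin C$ and $G[Q]$ has no v-structure. Write $Q=\{b_1\prec\dots\prec b_k\}$. Every vertex of $C$ is a proper ancestor of $v$, so it has a child in $A$, which lies in $Q$. With (R2), this gives condition (ii) of Lemma C.1.

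Every $b_i$ with $i<k$ has a child in $Q$. We have just seen this for $b_i\in C$, and otherwise (R1) gives $b_i\to b_k$. In particular $b_{k-1}\to b_k$. Any other parent of $b_k$ in $Q$ is adjacent to $b_{k-1}$, and is therefore a parent of $b_{k-1}$. So every vertex of $Q\setminus\{b_k\}$ except the last has a child in that set, and the argument repeats. By induction, $b_i\in\mathrm{fa}(b_j)$ with $i<j$ implies $b_i\in\mathrm{fa}(b_{j-1})$.

Hence each vertex of $C\subseteq Q$ occurs in an interval of families. By (R1), a vertex outside $C$ that occurs in one family occurs in all later ones. This gives condition (i). Lemma C.1, with ties broken by $\prec$, yields a stable order that respects $\mathcal K$ and puts $v$ before $u$. ∎

**Proof of Theorem 5.3(b).** In any model, the total effects of $u$ are $\mathrm{Cov}(X,\varepsilon_u)/\mathrm{Var}(\varepsilon_u)$. So it suffices to identify the possible noises $\varepsilon_u$.

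Let $\pi$ be stable and respect $\mathcal K$. Let $P=P_u\cap\mathrm{fa}(b_k)$ be the parent set (5), so that $\varepsilon_u=r_{u|P}$. By Lemma B.4(iii), $b_k$ is $u$ or a child of $u$, and $Q(u,P_u)\subseteq\mathrm{An}(P\cup\{u\})$. By Lemma B.4(i), the families of $Q(u,P_u)$ meet $P_u$ only inside $P$. So replacing $P_u$ by $P$ changes neither $C$ nor $Q$, and $(u,P)$ is regular. An edge of $\bar{\mathcal K}$ from $C(u,P)$ to $P\cup\{u\}$ would point backwards in $\pi$. Hence Step 4 keeps $P$.

Conversely, suppose Step 4 keeps $P$. Put $A=\mathrm{An}(P\cup\{u\})$ and $C=C(u,P)$. Condition (i) of Lemma C.1 follows from regularity, because the members of the families that are outside $C$ lie in $P$. An edge of $\bar{\mathcal K}$ from $C$ into $A$ ends in $C\setminus\{u\}$, and every such vertex has a child in $A$. This gives (ii).

We have $\ell(u)=k$, and no edge of $\bar{\mathcal K}$ enters $u$ from $C$. So we may put $u$ first in $C$ and break the other ties by $\prec$. The resulting order is stable and respects $\mathcal K$. Its noise at $u$ is $r_{u|A\setminus C}$, which equals $r_{u|P}$ because $P$ separates $C$ from the rest of the moral graph of $A$. ∎

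**Proof of Theorem 5.4.** By Theorem 5.3, some stable order $\pi$ respects $\mathcal K$ and puts $v$ before $u$. For $s\in(0,\infty)^V$, let $\varphi_s$ act on covariances by keeping $B^\pi$ and multiplying $\omega^\pi$ coordinatewise by $s$. This map is smooth, with inverse $\varphi_{1/s}$. By Theorem 5.1 and Lemmas B.2 and B.3, it preserves $\mathcal M(G)$. It is therefore a diffeomorphism of the parameter space of $\mathcal M(G)$.

Let $N\subseteq\mathcal M(G)$ be the Borel set on which the probability of the claim does not tend to zero. For each $\Sigma$ faithful to $G$, the DAG of $B^\pi$ contains $\mathcal K$ and makes the claim false. Validity gives $\varphi_s(\Sigma)\notin N$ for almost every $s$. Almost every $\Sigma$ is faithful, so by Fubini's theorem $\varphi_s^{-1}(N)$ is null for some $s$. Hence $N$ is null. ∎

## D Proofs for 5.3

**Proof of Theorem 5.5.**

*1 ⇒ 2.* Suppose $u\to v\in F(G)\setminus\mathcal K$. Every parent of $u$ is adjacent to $v$, so $u\to v\notin\bar{\mathcal K}$. The only child of $u$ in $\mathrm{An}(v)$ is $v$, and $\mathrm{fa}(u)\subseteq\mathrm{fa}(v)$. So Step 3 stops at $C=\{u\}$ and $Q=\{u,v\}$ without certifying the pair. By Theorem 5.3, there is an explanation other than the model on $G$.

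*2 ⇒ 3.* Process the edges of $G$ by increasing head, and for equal heads by decreasing tail. An edge $u\to v$ outside $\mathcal K$ is outside $F(G)$, which leaves two cases. If $u$ has a parent $a\notin\mathrm{pa}(v)$, then $a\to u$ is already oriented and the non-collider rule applies. If there is another directed path from $u$ to $v$, then all its edges are already oriented and the directed-path rule applies.

*3 ⇒ 1.* Both rules produce only edges of $G$. By Corollary 5.2, both are sound for every stable order respecting $\mathcal K$. Every such order is therefore a topological order of $G$, and all of these give the same model. ∎

**Proof of Proposition 5.6.** Membership in NP follows from Theorem 5.1. We reduce from Betweenness, which is NP-complete [20]. It asks for an order of a finite set in which, for each given triple $(y,x,y')$, the element $x$ lies between $y$ and $y'$.

Make the elements isolated vertices of $G$. For each triple, add a fresh chain $a\to z\to b$ and a fresh v-structure $a'\to z'\leftarrow b'$, and require

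$$x<z,\quad a<y,\quad b<y',\qquad z'<x,\quad y<a',\quad y'<b'.$$

Regularity is decided within each component of $G$. Checking (2) on three vertices shows that an order is stable iff no $z$ is last in its chain and no $z'$ is first in its v-structure.

Given an order of the elements, the chain can thus be inserted iff $x$ precedes $y$ or $y'$. The v-structure can be inserted iff $x$ follows $y$ or $y'$. Different insertions do not interact, and the two conditions together say that $x$ lies between $y$ and $y'$. ∎
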